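# ESTIMATING A DENSITY AND A HAZARD RATE ROBUSTLY VIA PENALIZED MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the piecewise polynomial estimator that maximizes the likelihood, penalized by the number of pieces, over all partitions whose knots are observations. In density estimation and in hazard rate estimation from censored data, we prove that it satisfies an oracle inequality in which both the loss and the bias are Hellinger distances. No assumption is made on the target or on the lengths of the pieces. Any penalty $c\log n$ per piece with $c>1/2$ is sufficient, which includes the BIC, and the constant $1/2$ is optimal for every degree. By contrast, robustness is lost when the number of pieces is prescribed or bounded by $o(n)$. The result also fails for the transition intensity of a Markov process.

## 1. INTRODUCTION

**1.1. Statistical settings.** We wish to estimate a function $s$ from $n\geq3$ independent observations in one of two settings.

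**Framework 1** (Density estimation). *The variables $X_1,\dots,X_n$ are real-valued and have a common Lebesgue density $s$.*

**Framework 2** (Hazard rate estimation). *The pairs $(T_i,C_i)$ are independent copies of a pair $(T,C)$ of independent non-negative variables. The law of $T$ is absolutely continuous with hazard rate $s$. Only $X_i=\min\{T_i,C_i\}$ and $1_{T_i\leq C_i}$ are observed.*

The loss is the Hellinger-type distance $h$ recalled in Section 2.1. We write $\mathcal P_{\ell,r}$ for the set of non-negative functions that are polynomial of degree at most $r$ on each of at most $\ell$ disjoint intervals and vanish elsewhere.

**1.2. On robust piecewise polynomial estimation.** An estimator is called robust here if its risk is small whenever $s$ is close to the model for $h$. The usual constructions rely on tests [Bir06, BB09] or on the ρ-estimation method [BBS17, BB18]. In framework 1, a ρ-estimator on $\mathcal P_{\ell,0}$ has risk of order at most $h^2(s,\mathcal P_{\ell,0})+(\ell/n)\log(en/\ell)$, and the logarithm cannot be removed in general [BM98, Proposition 2].

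These estimators are hard to compute. Sart [Sar17] therefore maximizes the likelihood on each partition whose knots are observations, and selects the partition by a criterion derived from ρ-estimation. His Theorem 9 and Lemma 5 bound the risk by a constant times
$$\inf_{\ell\geq1}\left\{\mathbb E\big[h^2(s,\mathcal P_{\ell,r})\big]+\frac{(r+1)\ell\log^2n}{n}\right\}.\tag{1}$$
More recently, Compton and Li [CL26] designed minimum-distance density estimators that run in near-linear time. Their Hellinger guarantees are optimal up to logarithmic factors.

**1.3. On maximum likelihood estimation.** In practice, the partition is commonly chosen by penalized likelihood, as in the irregular histograms of [RMG10] and, with slightly different cut points, the Bayesian blocks of [SNJC13]. The oracle inequalities of [Cas99, BBM99] concern deterministic partitions, restrict either $s$ or the lengths of the intervals, and have a Kullback–Leibler bias. For a Bayesian variant, [SCH25] obtains rates for positive Hölder densities.

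Restrictions of this kind are expected, since maximum likelihood is not robust in general [Bir06, Section 2.3]. Convex models are an exception. On them, a maximum likelihood estimator is a ρ-estimator, by [Sar17, Theorem 1] and a result of W. Su reported in [BB18].

**1.4. A question and its answer.** The models $\mathcal P_{\ell,r}$ are not convex, but their union over $\ell$ is. *Does the likelihood become robust when the number of pieces is penalized instead of prescribed?* Sart notes that he knows no theoretical result for the penalized estimator. To our knowledge, the question of its robustness has not been raised.

The answer is yes. For fixed $r$, this estimator satisfies a bound like (1) with $\log^2n$ replaced by $\log n$, or by $\log(en/\ell)$ for a suitable concave penalty. In framework 2 with $r\geq1$, an additive term $(\log^2n)/n$ remains. We also identify the critical penalty, $\frac12\log n$ per piece, in the spirit of the minimal penalties of [BM07].

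The reason is that a penalized estimator can give outliers pieces of their own without taking any from the rest of the sample. Hennig [Hen04] observed a related effect on the breakdown point of mixtures whose order is estimated. The difficulty here is quantitative. A knot increases the penalty by about $\log n$, whereas an outlier may increase $nh^2$ only by a constant.

**1.5. Organization of the paper.** Section 2 defines the estimator. Section 3 states an exponential inequality and the risk bounds. Section 4 gives three negative results. The proofs are in Section 5.

## 2. THE PENALIZED LIKELIHOOD METHOD

**2.1. Notations.** The *events* $Y_1<\dots<Y_{\hat n}$ are the ordered observations in framework 1 and the ordered uncensored observations in framework 2. Set $V(t)=n$ in framework 1 and $V(t)=\sum_i1_{X_i\geq t\geq0}$ in framework 2, and let $v=\mathbb E[V]$. If $N(K)$ is the number of events in $K$, then
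$$\nu(K):=\mathbb E[N(K)]=\int_Ksv,\qquad \nu(\mathbb R)\leq n.$$
Integrals without a differential are taken with respect to the Lebesgue measure $\mu$. The loss and the log likelihood are
$$h^2(f,g)=\frac1{2n}\int\big(\sqrt f-\sqrt g\big)^2V,\qquad L(g)=\int\log g\,\mathrm dN-\int gV.$$
We denote cardinality by $|\cdot|$ and total variation by $\mathrm{TV}$, and we set $0\log(x/0)=0$.

**2.2. The procedure.** Let $\widehat{\mathcal M}$ be the collection of partitions of the form
$$m=\big\{[Y_1,Y_{i_1}],(Y_{i_1},Y_{i_2}],\dots,(Y_{i_{k-1}},Y_{\hat n}]\big\},\qquad 1<i_1<\dots<i_{k-1}<\hat n.$$
The points $Y_{i_1},\dots,Y_{i_{k-1}}$ are the *knots* of $m$. Let $\hat s_m$ maximize $L$ among the non-negative functions that are polynomial of degree at most $r$ on each $K\in m$ and vanish elsewhere. It exists by [Sar17, Lemma 4]. Optimizing over scalar multiples shows that $\int_K\hat s_mV=N(K)$ for all $K\in m$.

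A *penalty* is a non-decreasing concave map $\mathrm{pen}$ on $\{0,1,\dots\}$ with $\mathrm{pen}(0)=0$. It is in particular subadditive. Our estimator is $\hat s=\hat s_{\hat m}$, where
$$\hat m\in\operatorname*{argmax}_{m\in\widehat{\mathcal M}}\big\{L(\hat s_m)-\mathrm{pen}(|m|)\big\}.\tag{2}$$
Ties are broken in any measurable way, and $\hat s=0$ if $\hat n\leq1$. For a linear penalty, dynamic programming solves (2) with $O(n^2)$ single-interval fits [SNJC13]. These fits are explicit when $r=0$.

**2.3. Heuristics.** Let $f\in\mathcal P_{\ell,r}$ be close to $s$. Following a standard device, call an event an outlier if it falls in $\{s>4f\}$. The number of outliers is of order at most $nh^2(s,f)$.

We compare $\hat s$ with the function that equals $\hat s/2$ on the pieces dominated by outliers and $f$ elsewhere. The unbounded contributions to the likelihood then cancel, and so does the penalty paid for these pieces. Their endpoints are nearly determined by the outliers, so they give $\hat s$ almost no freedom to fit the noise.

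Among the remaining knots, only every second one has to be located precisely, because an interval is described well enough by one endpoint and the order of magnitude of its length. This is the origin of the constant $1/2$.

## 3. RISK BOUNDS

**3.1. An exponential inequality.** Let $\Pi$ be a Poisson process with unit intensity on $\mathbb R$. Fix $\eta\in(0,1/28]$ and $A\geq1$. For $K=(u,u']$, let $\mathcal F(K)$ be the set of continuous functions $\varphi\geq0$ on $[u,u']$ such that, with $U=\sup|\varphi-1|$,
$$\mathrm{TV}(\varphi)\leq AU,\qquad\int_K(\sqrt\varphi-1)^2\geq\frac{\mu(K)}A\min\{U,U^2\}.\tag{3}$$

Fix $M\geq1$ and a finite set $\mathcal A\subset\mathbb R$. A *configuration* consists of a set $\mathcal E$ of integers in $[0,M]$ and of disjoint intervals $K_1,\dots,K_p\subset[0,M]$ of the form $(u,u']$, listed from left to right. A point is *marked* if it lies within distance 2 of $\mathcal A\cup\mathcal E$. Each interval is assigned one of two types.

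- A *wide* interval has length at least 1 and at least one marked endpoint. It is *loose* if it has only one. Its score is
$$\Gamma(K)=\sup_{\varphi\in\mathcal F(K)}\left\{\int_K\log\varphi\,\mathrm d\Pi-\int_K(\varphi-1)+4\eta\int_K(\sqrt\varphi-1)^2\right\}\geq0.$$
- A *narrow* interval has both endpoints in $\Pi$, and its left endpoint is marked. Its score is
$$\Gamma(K)=\Pi(K)\log\frac{A\,\Pi(K)}{\mu(K)}.$$

**Theorem 1.** *There exists $C=C(A,\eta)$ such that, for all $x>0$, with probability at least $1-e^{-x}$, every configuration satisfies*
$$\begin{aligned}(1-13\eta)\sum_{i=1}^p\Gamma(K_i)\leq{}&|\mathcal E|\log\frac M{|\mathcal E|}+\eta\sum_{K_i\text{ loose}}\log\mu(K_i)\\&+C\Big(1+p+|\mathcal A|+|\mathcal E|+\sum_{K_i\text{ narrow}}\mu(K_i)\Big)+x.\end{aligned}\tag{4}$$

The points of $\mathcal A$ carry no logarithmic factor. They will account for the outliers.

**3.2. Main theorem.** Set $\ell_0=\log n$ in framework 2 when $r\geq1$, and $\ell_0=1$ in all other cases.

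**Theorem 2.** *Let $r\geq0$ and $a>1/2$. There exist $b\geq1$ and $C$, depending only on $a$ and $r$, with the following property. Suppose that $\ell\in[\ell_0,n]$ is an integer such that*
$$\mathrm{pen}(k)-\mathrm{pen}(k-1)\geq a\log(n/k)+b\qquad\text{for all }k\in\{\ell,\dots,n\}.\tag{5}$$
*Then, in both frameworks and for every $s$,*
$$\mathbb E\big[h^2(s,\hat s)\big]\leq C\left\{\inf_{f\in\mathcal P_{\ell,r}}\mathbb E\big[h^2(s,f)\big]+\frac{\mathrm{pen}(\ell)}n\right\}.$$

**Corollary 1.** *If $\mathrm{pen}(k)=ck\log n$ with $c>1/2$, then*
$$\mathbb E\big[h^2(s,\hat s)\big]\leq C(c,r)\inf_{\ell_0\leq\ell\leq n}\left\{\inf_{f\in\mathcal P_{\ell,r}}\mathbb E\big[h^2(s,f)\big]+\frac{\ell\log n}n\right\}.\tag{6}$$
*If $\mathrm{pen}(k)=k(a\log(en/k)+b)$ for $k\leq n$, and $\mathrm{pen}$ is constant afterwards, then (6) holds with $\log(en/\ell)$ in place of $\log n$ and a constant $C(a,r)$.*

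For the first statement, take $a\in(1/2,c)$. Then (5) holds for large $n$, and small $n$ are covered by the bound $\mathbb E[h^2(s,\hat s)]\leq1$. The second penalty satisfies (5) directly.

Remark 1. The BIC counts $r+2$ parameters per piece and corresponds to $c=(r+2)/2$. It satisfies (6) without any calibration.

Remark 2. For fixed $r$, the estimation term is smaller than that of (1) by a factor $\log n$ as soon as $\ell\geq\ell_0$. In framework 1 with $r=0$, the second penalty matches the bound for the ρ-estimator on $\mathcal P_{\ell,0}$, simultaneously for all $\ell$.

Remark 3. The result of [Sar17] remains stronger in some respects. Its constants do not depend on $r$, it comes with a deviation bound, and its infimum over $f$ lies inside the expectation. Also, we do not compute $b$, so Theorem 2 does not cover the particular concave penalties tuned in [RMG10].

## 4. WHERE THE LIKELIHOOD FAILS

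**4.1. Small penalties.**

**Proposition 3.** *In framework 1, let $s=1_{[0,1]}$ and $\mathrm{pen}(k)=\lambda k$ with $\lambda\geq0$. Then $\mathbb E[h^2(s,\hat s)]\geq c(r)e^{-2\lambda}$, where $c(r)>0$.*

Hence (6) is false for every $c<1/2$. Together with Theorem 2, applied with $\ell=\lceil ne^{-(\lambda-b)/a}\rceil$, this shows that the risk at the uniform density is $n^{-2c+o(1)}$ when $\lambda=c\log n$ and $0<c\leq1/2$. We do not know whether (6) holds for $c=1/2$.

**4.2. A bounded number of pieces.**

**Proposition 4.** *In framework 1, let $r\geq0$ and $1\leq k\leq n/40$. There is a density $s$ with $h^2(s,\mathcal P_{1,0})\leq20k/n$ for which the following holds with probability at least $3/4$. Every $m\in\widehat{\mathcal M}$ with $|m|\leq k$ that maximizes $L(\hat s_m)$ among the partitions of the same cardinality satisfies $h^2(s,\hat s_m)\geq1/5$.*

Thus the likelihood rule with a prescribed number of pieces, studied numerically in [Sar17, Section 5], is not robust. Restricting (2) to $|m|\leq k$ with $k=o(n)$ also destroys (6), whatever the penalty.

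**4.3. Transition intensities.** In the third framework of [Sar17], one observes $n$ copies of a Markov process with absorbing state 0, and $s$ is the intensity of the transition from 1 to 0. The events are the times of these transitions, and $V(t)$ counts the copies in state 1 just before $t$. The definitions of $h$, $L$ and $\hat s$ are unchanged. The bound (1) holds in this framework for Sart's estimator, but Theorem 2 does not extend to it.

**Proposition 5.** *Let $r=1$ and $n\geq14$. For every penalty, there is a three-state process with $s\in\mathcal P_{1,0}$ and $\mathbb E[h^2(s,\hat s)]\geq1/5$.*

## 5. PROOFS

**5.1. Proof of Theorem 1.** Here constants depend only on $A$ and $\eta$. Set $\theta=1-12\eta$.

**Lemma 1.** *Let $I$ be an interval of length $l$. The probability that some $K\subset I$ with $\mu(K)\geq l/9$ has wide score at least $x$ is at most $Ce^{-\theta x}$.*

*Proof.* Divide $I$ into $d$ cells $c=(c_-,c_+]$ of length $\sigma=l/d$, where $d$ will be chosen below. Let $H(y)=y\log y-y+1$ and
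$$\Delta_c=\sup_{t\in c}\big|\Pi((c_-,t])-(t-c_-)\big|,\qquad\zeta_c=\sigma\max\big\{H(\Pi(c)/\sigma),\,H(1+\Delta_c/\sigma)\big\}.$$
The $\zeta_c$ are independent. The inequalities of Chernoff and Doob give $\mathbb P(\zeta_c>x)\leq4e^{-x}$.

Take $K$ as in the statement and $\varphi\in\mathcal F(K)$, extended by 1 outside $K$. We may assume that $\varphi$ is positive at the points of $\Pi$. Let $\varphi_c$ and $t_c$ be its supremum and its total variation on $c$, so that $\sum_ct_c\leq3AU$. Put $D=\int_K(\sqrt\varphi-1)^2$ and
$$R=\sum_c\left\{\int_c\log\frac\varphi{\varphi_c}\,\mathrm d\Pi+\int_c(\varphi_c-\varphi)\right\},\qquad R'=\sum_c\int_c(\sqrt{\varphi_c}-\sqrt\varphi)^2.$$
We claim that, if $d=d(A,\eta)$ is large enough,
$$R+R'\leq\eta D+\eta\max_c\zeta_c.\tag{7}$$

If $U\geq1/2$, both $R$ and $R'$ are at most $\sigma\sum_ct_c\leq3AUl/d$, while $D\geq lU/(18A)$ by (3). This gives (7).

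If $U<1/2$, then $\varphi_c\geq1/2$. With $w=\varphi/\varphi_c-1$, the inequality $\log(1+w)\leq w$ bounds the term of index $c$ in $R$ by
$$\int_cw\,\mathrm d(\Pi-\mu)+\int_c(\varphi_c-\varphi)(1-1/\varphi_c)\leq4t_c\Delta_c+2U\sigma t_c,$$
where we integrated by parts. The corresponding term of $R'$ is at most $U\sigma t_c$. Hence
$$R+R'\leq12AU\max_c\Delta_c+9AU^2\sigma.$$
Since $H(y)=\sup_z\{zy-e^z+1\}$, we have $z\Delta_c\leq\zeta_c+\sigma(e^z-1-z)$. Taking $z=12AU/\eta\leq6A/\eta$ yields $R+R'\leq\eta\max_c\zeta_c+CU^2l/d$, with $C$ independent of $d$. As $D\geq lU^2/(9A)$, (7) follows.

Now let $\omega=1-10\eta\geq1/2$. The arithmetic–geometric mean inequality gives, for $y\geq0$,
$$y^\omega\leq(2\omega-1)y+2(1-\omega)\sqrt y=1+\omega(y-1)-10\eta(\sqrt y-1)^2.$$
Moreover $\omega\Pi(c)\log y\leq\zeta_c+\sigma(y^\omega-1)$. Therefore
$$\Pi(c)\log\varphi_c-\sigma(\varphi_c-1)+10\eta\sigma(\sqrt{\varphi_c}-1)^2\leq\zeta_c/\omega.$$
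We sum over $c$, and use (7) and $5\eta D\leq10\eta\sum_c\sigma(\sqrt{\varphi_c}-1)^2+R'$. This gives $\Gamma(K)\leq(\omega^{-1}+\eta)\sum_c\zeta_c$, whence $\theta\Gamma(K)\leq(1-\eta)\sum_c\zeta_c$. Since $\mathbb E[e^{(1-\eta)\zeta_c}]\leq5/\eta$, Markov's inequality completes the proof. □

We turn to narrow intervals. Let $E$ be a standard exponential variable. As $\theta<1$, there is a constant $A'$ such that $\mathbb E[(A/E)^\theta e^{-\theta A'E}]\leq1/2$. Put $\Gamma'(K)=\Gamma(K)-A'\mu(K)$ for narrow intervals and $\Gamma'=\Gamma$ for wide ones.

If $K$ starts at $u$ and consists of the next $j$ spacings $E_1,\dots,E_j$ of $\Pi$, concavity of the logarithm gives
$$\Gamma'(K)\leq\sum_{i\leq j}\big(\log(A/E_i)-A'E_i\big).$$
Summing Markov's inequality over $j$, we see that for fixed $u$ some such $K$ has $\Gamma'(K)\geq x$ with probability at most $e^{-\theta x}$. By Mecke's formula, the bound becomes $5e^{-\theta x}$ if $u$ may be either a fixed point or any later point of $\Pi$ in a given interval of length 4.

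Call *window* either a family of wide intervals as in Lemma 1, or the family of narrow intervals starting in a given interval of length 4. Fix windows $\mathcal W_1,\dots,\mathcal W_p$ and numbers $x_1,\dots,x_p$. Define stopping times of the augmented filtration of $\Pi$ by $\tau_0=0$ and
$$\tau_i=\inf\big\{u':\ (u,u']\in\mathcal W_i\text{ and }\Gamma'((u,u'])\geq x_i\text{ for some }u\geq\tau_{i-1}\big\}.$$
By the strong Markov property and the preceding bounds, the conditional probability that $\tau_i<\infty$, given the past at $\tau_{i-1}$, is at most $Ce^{-\theta x_i}$. If there are disjoint intervals $K_i\in\mathcal W_i$, ordered from left to right, with $\Gamma'(K_i)\geq x_i$, then $\tau_i\leq\sup K_i$ by induction. This event therefore has probability at most $\prod_iCe^{-\theta x_i}$.

We apply this to the integer parts of the positive parts of the $\Gamma'(K_i)$, omitting the indices where they vanish, and sum over their possible values. Since $\sum_{j\geq0}e^{-\eta j}<\infty$, we obtain
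$$\mathbb P\Big[\exists\text{ ordered disjoint }K_i\in\mathcal W_i:\ \sum_i\Gamma'(K_i)\geq y\Big]\leq C^pe^{-(1-13\eta)y}.\tag{8}$$

It remains to count windows. In a configuration, send each marked endpoint to the nearest point of $\mathcal A\cup\mathcal E$, breaking ties to the left.

- A narrow interval whose left endpoint is sent to $z$ starts in $[z-2,z+2]$.
- A wide interval whose endpoints are sent to $z$ and $z'$ lies in $I=[z-2,z'+2]$.
- A loose interval $K_i$ whose marked endpoint is sent to $z$ lies in $I=[z-2-2^{e_i},z+2+2^{e_i}]$, where $e_i=\lceil\log_2\mu(K_i)\rceil$.

In the last two cases the interval has length at least $\mu(I)/9$. Given $\mathcal E$ and $p$, the windows are thus determined by the cases, the points $z$ and the exponents $e_i$. There are $3^p$ choices of cases. The points form a non-decreasing sequence of length at most $2p$, which leaves at most $2^{2p+|\mathcal A|+|\mathcal E|}$ choices. Finally, there are at most $(6M/j)^j$ sets $\mathcal E$ of cardinality $j$.

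Apply (8) with
$$(1-13\eta)y=|\mathcal E|\log\frac M{|\mathcal E|}+\eta\log2\sum_{K_i\text{ loose}}e_i+C'(1+p+|\mathcal A|+|\mathcal E|)+x.$$
For $C'$ large enough, the probabilities sum to at most $e^{-x}$. This proves (4). □

**5.2. Proof of Theorem 2.** Choose $\eta\in(0,1/28]$ such that
$$\tfrac12+2\eta\leq a(1-14\eta).\tag{9}$$
The symbol $\lesssim$ hides constants that depend only on $a$ and $r$. None of them depends on the value of $b\geq1$, which is chosen at the end.

*5.2.1. Preliminaries.* Fix $f_0\in\mathcal P_{\ell,r}$ and put
$$\varepsilon_0=\int(\sqrt s-\sqrt{f_0})^2v,\qquad Q=\varepsilon_0+\mathrm{pen}(\ell).$$
We must prove that $n\mathbb E[h^2(s,\hat s)]\lesssim Q$. By concavity and (5),
$$\log n\leq\ell\log(en/\ell)\leq2\,\mathrm{pen}(\ell)\leq2Q.$$
We also have
$$2nh^2(s,\hat s)\leq\int sV+n,\tag{10}$$
so that $\mathbb E[h^2(s,\hat s)]\leq1$. We may therefore assume that $Q\leq n$ and $\kappa\log n\leq n$, where $\kappa=6/\eta^2$. In particular $\int f_0v\leq4n$.

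In framework 1, let $I_*=\mathbb R$. In framework 2, let $I_*=[0,t_*]$, where $t_*$ is the largest $t$ with $v(t)\geq\kappa\log n$. Then $\nu(I_*^c)\leq\kappa\log n$. The event
$$\Omega_1=\{|V/v-1|\leq\eta\text{ on }I_*\}$$
has probability at least $1-2n^{-2}$. This is trivial in framework 1. In framework 2, $V/v$ is a martingale on $I_*$, so the inequalities of Doob and Chernoff give $\mathbb P(\Omega_1^c)\leq2e^{-\eta^2v(t_*)/3}$.

*5.2.2. The comparison function.* Take the intervals defining $f_0$ on which it is not identically zero, intersect them with $I_*$, and call their interiors *pieces*. They are bounded.

If $r=0$, set $w_P=+\infty$ for each piece $P$. If $r\geq1$, we modify the pieces in two steps.

1. We cut them so that $f_0$ is monotone and $\sup v\leq2\inf v$ on each resulting open interval. The second condition requires $O(\log n)$ cuts in framework 2 and none in framework 1.
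2. We set $w_P=1+\nu(P\cap\{s>4f_0\})$. At the end of $P$ where $f_0$ is smallest, we remove an interval on which $f_0v$ has integral $w_P$. If $\int_Pf_0v\leq w_P$, we remove all of $P$.

In all cases the number of pieces is $\lesssim\ell$, because $\ell\geq\ell_0$. Let $f$ equal $f_0$ on the remaining open pieces and 0 elsewhere. It is positive on the pieces. Put
$$F(K)=\int_Kfv,\qquad\Phi(t)=F((-\infty,t]),\qquad\varepsilon=\int(\sqrt s-\sqrt f)^2v.$$
On $\{s>4f_0\}$ we have $s\leq4(\sqrt s-\sqrt{f_0})^2$. Hence $\sum_Pw_P\lesssim Q$ when $r\geq1$, and the set removed in step 2 has $\nu$-measure at most $2\sum_Pw_P+2\varepsilon_0$. It follows that $\varepsilon\lesssim Q$.

Let $W=\int_{I_*}(V/v-1)^2\,\mathrm dF$. It vanishes in framework 1. In framework 2, we have $\operatorname{Var}V\leq v$, $v\geq1$ on $I_*$, and $\int_{I_*}s=-\log\mathbb P(T\geq t_*)\leq\log n$. Thus
$$\mathbb E[W]\leq\int_{I_*}f\leq2\log n+2\varepsilon\lesssim Q.\tag{11}$$

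Given $A_0\geq1$, call a subinterval $K$ of a piece *flat* if the following holds. For every polynomial $g$ of degree at most $r$ that is non-negative on $K$, the ratio $\varphi=g/f$ satisfies, with $U=\sup_K|\varphi-1|$,
$$\mathrm{TV}(\varphi)\leq A_0U,\quad\int_K(\sqrt\varphi-1)^2\mathrm dF\geq\frac{F(K)}{A_0}\min\{U,U^2\},\quad\sup_K\varphi\leq\frac{A_0}{F(K)}\int_K\varphi\,\mathrm dF.\tag{12}$$

**Lemma 2.** *There exist $A_0=A_0(r)$ and a deterministic set $\mathcal G$ with $|\mathcal G|\lesssim Q$ such that, for every piece $P$:*

- *every interval $K\subset P$ with $F(K)\leq w_P$ is flat;*
- *every interval $K\subset P$ that is not flat can be cut at points of $\mathcal G$ into flat intervals of $F$-measure at least $w_P$.*

*Proof.* We use the elementary bound
$$(\sqrt\varphi-1)^2\geq\frac{(\varphi-1)^2}{4(1+U)}.\tag{13}$$
If $r=0$, then $\varphi$ is constant and every interval is flat with $A_0=8$.

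Let $r\geq1$. After a translation and possibly a reflection, the piece was $(0,z)$ before step 2, it is $(\delta,z)$ afterwards, and $f_0$ is non-decreasing on $(0,z)$. For $\delta\leq x<y\leq z$ we have $w_P\leq xf_0(x)\sup v$, and so
$$F((x,y])\geq(y-x)f_0(x)\inf v\geq\frac{w_P}2\left(\frac yx-1\right).\tag{14}$$

Suppose that $y\leq27x$. Equivalence of norms on polynomials gives $f_0(y)\lesssim\sup_{(0,x]}f_0=f_0(x)$. Both $f$ and $v$ therefore vary by bounded factors on $K=(x,y]$. Applying equivalence of norms to $g$ and to $g-f$ yields the third inequality in (12) and $\int_K(\varphi-1)^2\mathrm dF\gtrsim F(K)U^2$. The second inequality then follows from (13). The first holds because the rational function $\varphi$ has at most $2r$ intervals of monotonicity on $K$. Hence $K$ is flat.

By (14), $F(K)\leq w_P$ implies $y\leq3x$, which proves the first assertion. For the second, let $\mathcal G\cap P$ consist of the points $3^i\delta\in P$. If $y>27x$, cut $K$ at those lying in $[3x,y/3]$. In each resulting interval the ratio of the endpoints belongs to $[3,9]$, so the interval is flat and has measure at least $w_P$.

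Finally, (14) gives $|\mathcal G\cap P|\leq\log_3(1+2F(P))$. As $F(\mathbb R)\leq4n$, Jensen's inequality yields $|\mathcal G|\lesssim\ell\log(en/\ell)$. □

*5.2.3. Outliers and clean events.* Let $B=\{s>4f\}$. Events in $B$ are *outliers*, and the others are *clean*. Almost surely, all clean events lie in pieces and no event is an endpoint of a piece. Put
$$J=N(B),\qquad J_P=N(B\cap P),\qquad J^*=J+\sum_PJ_P^2/w_P.$$
We have $\mathbb E[J]\leq4\varepsilon$. When $r\geq1$, the binomial variable $J_P$ has mean at most $w_P-1$, so $\mathbb E[J_P^2]\leq w_P\mathbb E[J_P]$. In all cases,
$$\mathbb E[J^*]\leq8\varepsilon\lesssim Q.\tag{15}$$

Let $\mathcal A_1$ be the set of integers $z$ such that, for some integer $j\geq1$, at least $j$ outliers $y$ satisfy $|\Phi(y)-z|\leq j+1$. By the Vitali covering lemma, $\mathcal A_1$ is covered by the threefold dilations of a disjoint family of these intervals $[z-j-1,z+j+1]$. Hence $|\mathcal A_1|\leq13J$. Set
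$$\mathcal A=\mathcal A_1\cup\Phi(\mathcal G),\qquad A=4eA_0,\qquad M=4n,\qquad x=9\varepsilon+5\log n.$$
Let $\Omega_2$ be the event that (4) holds for all configurations with intervals in $[0,F(\mathbb R)]$, when $\Pi$ is replaced by the image of the clean events under $\Phi$.

**Lemma 3.** $\mathbb P(\Omega_2^c)\leq en^{-2}$.

*Proof.* Suppose first that the sample size is a Poisson variable with mean $n$. Then $N$ is a Poisson process with mean measure $\nu$, and the clean events are independent of the outliers. We condition on the outliers, which fixes $\mathcal A$.

The clean events have intensity $\alpha=(s/f)1_{B^c}$ with respect to $F$. On $B^c$ we have $(s-f)^2\leq9f(\sqrt s-\sqrt f)^2$, and on $B$ we have $f\leq(\sqrt s-\sqrt f)^2$. Hence $\int(\alpha-1)^2\mathrm dF\leq9\varepsilon$.

If the intensity were 1, the image of the clean events would be a unit Poisson process on $[0,F(\mathbb R)]$, and Theorem 1 would bound the probability of failure by $e^{-x}$. The likelihood ratio with respect to that law has second moment $\exp\int(\alpha-1)^2\mathrm dF$. By the Cauchy–Schwarz inequality, the probability of failure is at most $e^{(9\varepsilon-x)/2}=n^{-5/2}$.

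It remains to condition on the sample size being $n$, which has probability at least $1/(e\sqrt n)$. □

*5.2.4. A competitor for $\hat s$.* We now work on $\Omega_1\cap\Omega_2\cap\{\hat n\geq2\}$ and write $k=|\hat m|$.

Among the gaps $[Y_1,Y_2],(Y_2,Y_3],\dots,(Y_{\hat n-1},Y_{\hat n}]$, call *special* the first one and those containing an endpoint of a piece. Their number $\gamma$ satisfies $\gamma\lesssim\ell$. Refine $\hat m$ into $m'$ by adding at most $2\gamma$ knots, so that each special gap is an element of $m'$.

For any other element $K=(u,u']$ of $m'$, let $j(K)$ be the number of outliers in $[u,u']$. Thus $\sum_Kj(K)\leq2J$. Call $K$ *contaminated* if
$$F(K)\leq j(K)\quad\text{and}\quad\eta N(K)\leq j(K),$$
and *regular* otherwise. If $K$ meets no piece, it is contaminated. The closure of a regular element therefore lies in a piece.

Let $S$ be the union of the special and contaminated elements. There are at most $\gamma+2J$ of them, and $N(S)\lesssim\ell+J$.

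A knot of $m'$ is *free* if it separates two regular elements. Let $q$ be the number of free knots. They are knots of $\hat m$, so $q<k$. Deleting them from $m'$ gives a partition $m''\in\widehat{\mathcal M}$ with
$$|m''|\leq k-q+2\gamma,\qquad k-q\leq|m'|-q=|m''|\leq2(\gamma+2J)+1.\tag{16}$$

Let $g$ equal $f$ on the regular elements, $\hat s/2$ on $S$, and 0 elsewhere. It is polynomial on each element of $m''$. By (2), (16) and the properties of the penalty,
$$L(\hat s)-L(g)\geq\mathrm{pen}(k)-\mathrm{pen}(k-q)-\mathrm{pen}(2\gamma)\geq q\left(a\log\frac n{\max\{k,\ell\}}+b\right)-CQ.$$
Moreover, by (16),
$$q\log\frac{\max\{k,\ell\}}q\leq\max\{k,\ell\}-q\lesssim\ell+J.$$

On the regular elements, set $\varphi=\hat s/f$ and
$$G(K)=\int_K\log\varphi\,\mathrm dN-\int_K(\varphi-1)fV,\qquad D(K)=\int_K(\sqrt\varphi-1)^2\mathrm dF.$$
Since
$$L(\hat s)-L(g)=\sum_{K\text{ regular}}G(K)+N(S)\log2-\frac12\int_S\hat sV,$$
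we obtain
$$aq\log\frac nq+bq+\frac12\int_S\hat sV\leq\sum_{K\text{ regular}}G(K)+C(Q+J).\tag{17}$$

*5.2.5. The regular elements.* We build a configuration whose scores bound the right-hand side of (17). Let $K$ be a regular element in the piece $P$, and write $j=j(K)$.

*First case: $F(K)>\min\{\max\{1,j\},w_P\}$.* If $K$ is not flat, cut it as in Lemma 2. Let $K'$ be one of the resulting intervals, or $K$ itself if it is flat, and let $j'=N(K'\cap B)$. Then $F(K')\geq1$ and $F(K')\geq\min\{j',w_P\}$.

Let $U=\sup_{K'}|\varphi-1|$. The outliers contribute at most $j'\log(1+U)\leq j'\sqrt U$ to $G(K')$. Distinguishing $U\leq1$ from $U>1$ and using (12), we get
$$j'\sqrt U\leq j'+\eta D(K')+\frac{A_0j'^2}{4\eta F(K')}\leq\eta D(K')+C\left(j'+\frac{j'^2}{w_P}\right).$$
Since $|\varphi-1|\leq(\sqrt\varphi-1)^2+2|\sqrt\varphi-1|$, we also have on $\Omega_1$
$$\left|\int_{K'}(\varphi-1)f(V-v)\right|\leq2\eta D(K')+\eta^{-1}\int_{K'}(V/v-1)^2\mathrm dF.$$
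The map $\Phi$ is an increasing homeomorphism on $P$, and $\varphi\circ\Phi^{-1}\in\mathcal F(\Phi(K'))$ by (12). We declare $\Phi(K')$ wide and obtain
$$G(K')+\eta D(K')\leq\Gamma(\Phi(K'))+C\left(j'+\frac{j'^2}{w_P}+\int_{K'}(V/v-1)^2\mathrm dF\right).\tag{18}$$

*Second case: $F(K)\leq\min\{\max\{1,j\},w_P\}$.* Then $K$ is flat. As it is not contaminated, $j<\eta N(K)$, and hence $F(K)\leq N(K)$. With $y=\int_K\varphi\,\mathrm dF$, the third inequality of (12) gives
$$G(K)+\eta D(K)\leq N(K)\log\frac{A_0y}{F(K)}-\frac y2+2F(K)\leq N(K)\log\frac{2eA_0N(K)}{F(K)}.$$
The closure of $K$ contains $N(K)+1-j\geq2$ clean events. Let $K^\circ\subset K$ run from the first of them, excluded, to the last, included. It contains $N(K)-j\geq(1-\eta)N(K)$ clean events. We declare $\Phi(K^\circ)$ narrow and obtain
$$G(K)+\eta D(K)\leq(1-\eta)^{-1}\Gamma(\Phi(K^\circ)).\tag{19}$$

We now define $\mathcal E$. In each maximal run of consecutive regular elements, select the second, fourth, sixth, … free knots. Let $\mathcal E$ consist of the integers $\lfloor\Phi(y)\rfloor$, where $y$ is a selected knot, an endpoint of a special gap, or $Y_{\hat n}$. Then
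$$|\mathcal E|\leq q/2+2\gamma+1.$$

Let us check that this is a configuration. If $j(K)\geq1$ and $F(K)\leq j(K)$, then $\lfloor\Phi(t)\rfloor\in\mathcal A_1$ for every $t$ in the closure of $K$. This applies to contaminated elements. The image of each endpoint of a regular element is therefore within distance 1 of $\mathcal A\cup\mathcal E$, except possibly at the unselected free knots. No element has two such endpoints, and the cuts made in the first case belong to $\mathcal G$. So every wide interval has a marked endpoint, and at most $2q$ are loose.

In the second case, either $F(K)\leq1$, or $1<F(K)\leq j$. In both situations the image of every point of the closure of $K$ is marked. The narrow intervals thus have marked left endpoints.

The number of intervals is $p\leq|m'|+|\mathcal G|\leq q+C(Q+J)$. The narrow ones have total length at most $p+2J$. The function $y\mapsto y\log(eM/y)$, continued by the constant $M$ beyond $M$, is non-decreasing and subadditive. Using this fact, and Jensen's inequality for the second bound, we find
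$$|\mathcal E|\log\frac M{|\mathcal E|}\leq\frac q2\log\frac nq+C(q+Q),\qquad\sum_{K_i\text{ loose}}\log\mu(K_i)\leq2q\log\frac nq+Cq.$$
We sum (18) and (19), and apply (4) and (9). For some $C_1=C_1(a,r)$,
$$\sum_{K\text{ regular}}\big(G(K)+\eta D(K)\big)\leq aq\log\frac nq+C_1q+C(Q+J^*+W).$$
Choose $b=\max\{1,C_1\}$. Comparison with (17) gives
$$\eta\sum_{K\text{ regular}}D(K)+\frac12\int_S\hat sV\lesssim Q+J^*+W.\tag{20}$$

*5.2.6. Conclusion.* Let $S_0$ be the union of the special gaps, $(-\infty,Y_1)$ and $(Y_{\hat n},+\infty)$. If $\hat n\leq1$, set $S_0=\mathbb R$. The contaminated elements have total $F$-measure at most $2J$, and $F(S_0)\leq2\nu(S_0)+2\varepsilon$. Outside the regular elements we use $(\sqrt{\hat s}-\sqrt f)^2\leq\hat s+f$. On $\Omega_1\cap\Omega_2$, (20) then gives
$$\int(\sqrt{\hat s}-\sqrt f)^2V\lesssim Q+J^*+W+\nu(S_0).\tag{21}$$
This also holds when $\hat n\leq1$, since then $\hat s=0$.

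A set of $\nu$-measure $y$ contains a binomial number of events with parameters $n$ and $y/n$. The event-free interval on either side of a fixed point of $[-\infty,+\infty]$ therefore has expected $\nu$-measure at most 1. Likewise $\mathbb E[\nu((-\infty,Y_2])]\leq2$, with $Y_2=+\infty$ if $\hat n\leq1$. Hence $\mathbb E[\nu(S_0)]\lesssim\ell$.

The triangle inequality, (11), (15) and (21) now yield
$$n\,\mathbb E\big[h^2(s,\hat s)1_{\Omega_1\cap\Omega_2}\big]\lesssim Q.$$
The complementary event has probability at most $5n^{-2}$. The variable $\int sV$ equals $n$ in framework 1. In framework 2 it is at most $\sum_i\int_0^{T_i}s$, a sum of $n$ standard exponential variables. By (10) and the Cauchy–Schwarz inequality, the complementary event contributes $O(1)$ to $n\mathbb E[h^2(s,\hat s)]$. □

**5.3. Proof of Proposition 3.** We begin with an observation valid for any penalty and in all three frameworks. Let $i\geq3$, and let $g$ be a non-zero polynomial of degree at most $r$ that is non-negative on $K_i=(Y_{i-1},Y_i]$. Replacing $\hat s$ on $K_i$ by $g/\int_{K_i}gV$ requires at most two more knots. By (2),
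$$\hat s(Y_i)\geq e^{-1-\mathrm{pen}(2)}\frac{g(Y_i)}{\int_{K_i}gV}.\tag{22}$$

Let $c_r\geq1$ be such that the supremum of a non-negative polynomial of degree at most $r$ on an interval is at most $c_r$ times its average. Put $t=e^{-1-2\lambda}/(4c_r)$. If $n\mu(K_i)\leq t$, then (22) with $g=1$ gives $\hat s(Y_i)\geq4c_r$. The element $K\in\hat m$ containing $Y_i$ then satisfies $N(K)\geq4n\mu(K)$, and
$$n\int_K(\sqrt{\hat s}-1)^2\geq\big(\sqrt{N(K)}-\sqrt{n\mu(K)}\big)^2\geq N(K)/4.$$
Thus $8nh^2(s,\hat s)$ is at least the number of $i\geq3$ with $n\mu(K_i)\leq t$. Each of these $n-2$ inequalities holds with probability $1-(1-t/n)^n\geq t/2$. Hence $\mathbb E[h^2(s,\hat s)]\geq t/48$. □

**5.4. Proof of Proposition 4.** Let $R$ be large and $\delta\in(0,1/2)$. Call *spikes* the $4k$ intervals $[z,z+\delta]$ with $z=\pm(R+i)$ and $1\leq i\leq2k$. Let $s$ spread mass $5/n$ uniformly on each spike and mass $1-20k/n\geq1/2$ uniformly on $[0,1]$. Then $h^2(s,1_{[0,1]})\leq20k/n$.

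A spike contains fewer than two observations with probability at most $6(1-5/n)^{n-1}\leq1/20$. By Markov's inequality, with probability at least $4/5$, more than $3k$ spikes contain at least two. In that case $Y_1$ and $Y_n$ lie in spikes.

Couple the samples for all $\delta$ by writing each observation in a spike as $z+\delta\xi$, with $\xi$ uniform on $[0,1]$. Their order does not depend on $\delta$. For $K\in m$,
$$N(K)\log\frac{N(K)}{n\mu(K)}\leq\int_K\log\hat s_m\,\mathrm dN\leq N(K)\log\frac{c_rN(K)}{n\mu(K)}.$$
Almost surely, as $\delta\to0$, we therefore have $L(\hat s_m)=t(m)\log(1/\delta)+O(1)$. Here $t(m)$ counts the observations in those elements of $m$ that are contained in a spike. There are finitely many partitions. We can thus fix $\delta$ so that, with probability at least $19/20$, $t(m)<t(m')$ implies $L(\hat s_m)<L(\hat s_{m'})$ for all $m,m'$.

Suppose that both events occur, and let $m$ be as in the statement. It has at most $k+1$ endpoints, so some spike with at least two observations contains none of them. If $m$ had two knots in $[0,1]$, moving them to the first and last observations of that spike would increase $t(m)$, contradicting maximality.

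Hence every element of $m$ meeting $[0,1]$ has an endpoint in a spike, and so has length at least $R$. It follows that $\hat s_m\leq c_r/R$ on $[0,1]$. For $R$ large enough,
$$h^2(s,\hat s_m)\geq\tfrac12\big(\sqrt{1/2}-\sqrt{c_r/R}\big)^2\geq1/5.\qquad\square$$

**5.5. Proof of Proposition 5.** We fix $n$ and let an integer $p$ tend to infinity. Call *slots* the intervals $[p^{2j},p^{2j}+2/p]$ for $1\leq j\leq p$. The process starts in state 2. Until it is absorbed, it enters state 1 at a uniform time in the first half of each slot and returns to state 2 at an independent uniform time in the second half. While in state 1, it jumps to 0 at rate 1. We may take $s=1_{[0,p^{2p}+1]}$.

Without absorption, the total time spent in state 1 would tend to 1 in probability. Hence $\mathbb E[\hat n]\to n(1-e^{-1})$.

Let $K_i=(Y_{i-1},Y_i]$. Since $N$ has intensity $V$, the probability that $\int_{K_i}V\leq p^{-1/2}$ for some $i$ is at most $np^{-1/2}$. The same bound holds for the probability that some copy is absorbed within time $p^{-3/2}$ of an entry into state 1. We exclude these two events. For large $p$, the $Y_i$ then lie in distinct slots, because the integral of $V$ over a slot is at most $2n/p$.

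Let $g_i$ be affine with $g_i(Y_{i-1})=0$ and $g_i(Y_i)=1$. On $K_i$, it lies between $1/2$ and 1 in the slot of $Y_i$ and is at most $2p^{-2}$ in the earlier slots. Therefore
$$\tfrac12p^{-3/2}\leq\int_{K_i}g_iV\leq\int_{K_i}\sqrt{g_i}\,V\leq5n/p.$$
By (22), $\hat s(Y_i)\geq cp$ for all $i\geq3$, where $c>0$ does not depend on $p$.

Let $i\geq4$. If $Y_{i-1}$ and $Y_i$ belonged to the same element of $\hat m$, we would have $\int_{K_i}\hat sV\geq c\sqrt p>n$ for large $p$, which is impossible. So $K_i\in\hat m$ for all $i\geq4$. The only event in $K_i$ is its right endpoint, so the affine maximizer vanishes at the left endpoint. Thus $\hat s=g_i/\int_{K_i}g_iV$ on $K_i$, and
$$\int_{K_i}(\sqrt{\hat s}-1)^2V\geq1-2\int_{K_i}\sqrt{\hat s}\,V\geq1-15np^{-1/4}.$$
Summing over $i\geq4$ gives, for $n\geq14$,
$$\liminf_{p\to\infty}\mathbb E\big[h^2(s,\hat s)\big]\geq\frac{n(1-e^{-1})-3}{2n}>\frac15.\qquad\square$$

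## REFERENCES

[BB09] Y. Baraud and L. Birgé. Estimating the intensity of a random measure by histogram type estimators. *Probability Theory and Related Fields*, 143:239–284, 2009.

[BB18] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *The Annals of Statistics*, 46, 2018. arXiv:1605.05051.

[BBM99] A. Barron, L. Birgé, and P. Massart. Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, 113:301–413, 1999.

[BBS17] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207:425–517, 2017.

[Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42:273–325, 2006.

[BM98] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375, 1998.

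[BM07] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

[Cas99] G. Castellan. Modified Akaike's criterion for histogram density estimation. Technical report 99.61, Université Paris-Sud, 1999.

[CL26] S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.

[Hen04] C. Hennig. Breakdown points for maximum likelihood estimators of location-scale mixtures. *The Annals of Statistics*, 32:1313–1340, 2004.

[RMG10] Y. Rozenholc, T. Mildenberger, and U. Gather. Combining regular and irregular histograms by penalized likelihood. *Computational Statistics & Data Analysis*, 54:3313–3323, 2010.

[Sar17] M. Sart. Estimating a density, a hazard rate, and a transition intensity via the ρ-estimation method. Version of July 2017, whose numbering is used here.

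[SCH25] O. H. Simensen, D. Christensen, and N. L. Hjort. Random irregular histograms. arXiv:2505.22034, 2025.

[SNJC13] J. D. Scargle, J. P. Norris, B. Jackson, and J. Chiang. Studies in astronomical time series analysis. VI. Bayesian block representations. *The Astrophysical Journal*, 764:167, 2013.
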